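\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ep}{\epsilon}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\mc}{\mathcal}
\newcommand{\OP}{\mathrm{O}_{\mathrm P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Minimax estimation of quadratic R\'enyi entropy\\ for a stationary mixing sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quadratic R\'enyi entropy of a density $p$ on $R^d$ is a function of $\int p^2$. For independent observations and smoothness $s$, the minimax rate for this functional is $n^{-\min\{1/2,\,4s/(4s+d)\}}$. We find the minimax exponent for a stationary sequence with mixing coefficients of order $k^{-\theta}$, for all $d$, $s>0$, and $\theta>0$. Both absolute regularity and strong mixing are treated, and nothing is assumed about joint densities. Below the classical elbow, dependence slows estimation exactly when $\theta<2$. If $\theta<(1+\sqrt5)/2$, the strong mixing rate has a second elbow, below which it is polynomially slower than the rate under absolute regularity. All exponents are attained by counting coincidences between two separated parts of the sample, with overcrowded cells discarded.
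\end{abstract}

\noindent\emph{AMS subject classification:} 62G05, 62C20, 60G10, 94A17
\medskip

\noindent\emph{Keywords:} Quadratic R\'enyi entropy, minimax rate, strong mixing, absolute regularity, $U$-statistics, Grothendieck's inequality

\section{Introduction}

For a distribution with density $p(x)$, $x\in R^d$, the quadratic functional and the quadratic R\'enyi entropy are
\[
q_2:=\int_{R^d}p(x)^2dx,\qquad h_2:=-\log q_2 .
\]
They measure how often two independent observations nearly coincide, which explains their use in goodness of fit testing, information theoretic learning, and database design.

For independent samples the estimation problem is well understood. If $p$ has smoothness $s$, the best rate is $n^{-\min\{1/2,\,4s/(4s+d)\}}$; see Bickel and Ritov (1988), Birg\'e and Massart (1995), Laurent (1996), and Gin\'e and Nickl (2008).

K\"allberg, Leonenko and Seleznjev (2013) attain this rate, for $s\le1$, when the sequence is $m$-dependent and its four-dimensional densities satisfy an integrability condition. In their Remark 3 they leave optimality under dependence open. K\"allberg and Seleznjev (2013) weaken the assumptions by omitting pairs that are close in time. Sang et al.\ (2018) obtain the same rate for short memory linear processes. Under strong mixing, consistency goes back to Ahmad (1979). Limit theorems for $U$-statistics with a fixed kernel (Dehling and Wendler, 2010, Schnurr et al., 2024) do not give the rate, because the kernel has to change with the sample size. To our knowledge, the minimax rate under polynomial mixing has not been determined.

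We determine its exponent when the mixing coefficients are of order $k^{-\theta}$. Put $\gamma:=\theta(1+\theta)/(1+2\theta)$ and
\begin{equation}\label{exponents}
\kappa_1:=\min\Big\{\frac12,\frac{\theta}{1+\theta}\Big\},\quad
\kappa_2:=\frac{4s}{d+2s+4s/(\theta\wedge2)},\quad
\kappa_3:=\frac{2s(1+\gamma)}{d+2s/(\theta\wedge1)} .
\end{equation}
The minimax exponent is $\min(\kappa_1,\kappa_2)$ under absolute regularity and $\min(\kappa_1,\kappa_2,\kappa_3)$ under strong mixing. Long-range dependence, $\theta\le1$, is included.

Strong mixing is the harder case, since distant parts of the sample cannot be coupled with independent copies. Instead, we delete a few blocks at each time scale, so that the remaining block sums are almost orthogonal, and apply a martingale inequality forwards and backwards in time. For the lower bound, we build a sequence that usually samples without replacement and makes up for the missing coincidences in rare clusters.

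Several ingredients are borrowed. Deleting a small set by means of Grothendieck's factorization is a known device for random matrices (Le et al., 2017). The first and last thirds of a trajectory are compared in Gou\"ezel et al.\ (2022). Random sign perturbations are the classical tool for independent samples, and rare long runs are a standard source of examples for mixing (Doukhan et al., 1994). Our treatment of many cells at once is a conditional form of the tensorization of maximal correlation (Witsenhausen, 1975).

We use the following notation. All sequences are strictly stationary and indexed by the integers. For $\sigma$-fields $\mc F,\mc G$, let $\alpha(\mc F,\mc G)$ be the supremum of $|P(F\cap G)-P(F)P(G)|$ over $F\in\mc F$, $G\in\mc G$. The strong mixing coefficient $\alpha(k)$ is this quantity for $\{X_t\}_{t\le0}$ and $\{X_t\}_{t\ge k}$. The absolute regularity coefficient $\beta(k)\ge\alpha(k)$ is the total variation distance between their joint law and the product of their laws. We write $\|\cdot\|$ for the Euclidean or Hilbert--Schmidt norm, $\|\cdot\|_{\op}$ for the operator norm, $\|\cdot\|_1$ for the $\ell_1$-norm, and $|v|$ for the coordinatewise absolute value. Constants $C$ may change from line to line. All $\OP$-statements are uniform over the sequences under consideration.

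Section 2 states the results, Section 3 gives applications, and Section 4 contains the proofs.

\section{Main results}

Fix $s,M,A,\theta>0$. Let $H_2^{(s)}(M)$ be the set of densities with
\[
p\le M,\qquad \|\Delta_h^{\lfloor s\rfloor+1}p\|_{L_2}\le M\|h\|^s,\quad h\in R^d,
\]
where $\Delta_hp(x):=p(x+h)-p(x)$. For $s<1$, the second condition is the one in K\"allberg, Leonenko and Seleznjev (2013). We consider two classes of sequences.
\begin{itemize}
\item[$\mc C_\alpha$.] The marginal density is in $H_2^{(s)}(M)$, and $\alpha(k)\le Ak^{-\theta}$ for $k\ge1$.
\item[$\mc C_\beta$.] The marginal density is in $H_2^{(s)}(M)$, and $\beta(k)\le Ak^{-\theta}$ for $k\ge1$.
\end{itemize}
Thus $\mc C_\beta\subset\mc C_\alpha$. The minimax error for a class $\mc C$ is
\[
R_n(\mc C):=\inf\Big\{v>0:\ \inf_{\hat q}\sup_{\mc C}P\big(|\hat q(X_1,\ldots,X_n)-q_2|>v\big)\le\tfrac14\Big\}.
\]
Our estimators use $3n$ observations, which does not affect the rates.

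\subsection{The number of coincidences}

Partition $R^d$ into a grid of cubes with side $\ep\le1$, and put $K:=\ep^{-d}$. Let $e(x)$ be the unit coordinate vector in $\ell_2$ indexed by the cube containing $x$. Consider a stationary sequence $\{(X_t,Y_t)\}$ such that $X_t$ and $Y_t$ have densities bounded by $M$; the main case is $Y_t=X_t$. For measurable $f,g:R^d\to[0,1]$, set
\[
U:=\sum_{t=1}^nf(X_t)e(X_t),\qquad V:=\sum_{t=2n+1}^{3n}g(Y_t)e(Y_t).
\]
Then $\langle U,V\rangle$ is a weighted number of pairs in a common cube. For $0<H\le\infty$, obtain $U^H$ from $U$ by setting to zero the coordinates of all cubes that contain more than $H$ of $X_1,\ldots,X_n$. Define $V^H$ in the same way, and let
\[
\mc R^H:=\langle U^H,V^H\rangle-\langle U,\Ex V\rangle-\langle \Ex U,V\rangle+\langle \Ex U,\Ex V\rangle .
\]
For a fixed $\kappa>0$, put
\[
r:=n^{-\kappa},\qquad L:=r^{-1/\theta},\qquad \sigma^2:=\max(1,rL),\qquad \omega:=rn^2/K .
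\]

\begin{proposition}\label{upper}
Suppose that $\omega\ge r^{-2/(\theta\wedge2)}$.
\begin{itemize}
\item[(i)] Let $\beta(k)\le Ak^{-\theta}$, or let $\alpha(k)\le Ak^{-\theta}$ with $\theta>2$. Then $\mc R^\infty=\OP(\omega)$ if $\theta\ne2$, and $\mc R^\infty=\OP(\omega\sqrt{\log n})$ if $\theta=2$.
\item[(ii)] Let $\alpha(k)\le Ak^{-\theta}$ with $\theta\le2$, and let $\omega\ge\sigma^2n^{1-\gamma}$. If
\begin{equation}\label{cap}
H=\sigma^2/r+nK^{-1}\log n,
\end{equation}
then $\mc R^H=\OP(\omega n^\eta)$ for every $\eta>0$.
\end{itemize}
\end{proposition}

The next result shows that a strongly mixing sequence can avoid coincidences for a long time. We say that label $j$ is \emph{visited} at time $t$ if $B_{j,t}=1$.

\begin{proposition}\label{labels}
Fix $\theta,\eta>0$, let $T\ge T_0(\theta,\eta)$, and put $J:=T^{\theta/(1+2\theta)}$, $b:=\lceil T/J\rceil$. Let $a>0$, $\pi\ge0$, and $\delta:=a/(a+\pi)$ satisfy
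\begin{equation}\label{labelcond}
\delta^2\ge J^{-(\theta\wedge1)},\qquad a\delta\le T^{-1-\gamma-\eta}.
\end{equation}
For any finite set of labels there is a stationary sequence of zero-one vectors $B_t=(B_{j,t})_j$ with the properties below. Its law is symmetric in the labels and does not depend on $\pi$.
\begin{itemize}
\item[(i)] $P(B_{j,t}=1)=a$. If $(j,t)\ne(j',t')$ and $|t-t'|\le b$, then $P(B_{j,t}=B_{j',t'}=1)\le a^2$.
\item[(ii)] With probability at least $2/3$, no label is visited twice in $[1,T/10]$.
\item[(iii)] If independent $Po(\pi)$ variables are added to all $B_{j,t}$, the resulting vector sequence has $\alpha(k)\le T^{-\eta/2}k^{-\theta}$ for all $k\ge1$.
\end{itemize}
\end{proposition}

\subsection{Minimax estimation of the quadratic functional}

Let $\Pi_\ep(x,y)$ be the kernel of the orthogonal projection onto the functions that, on each cube, are polynomials of degree at most $\lfloor s\rfloor$ in each variable. For $s<1$ it equals $K$ when $x,y$ share a cube and zero otherwise. Define
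\[
\tilde Q_{n,\ep,H}:=\frac1{n^2}\mathop{{\sum}'}_{1\le t\le n}\ \mathop{{\sum}'}_{2n<t'\le3n}\Pi_\ep(X_t,X_{t'}).
\]
A prime means that we omit every observation whose cube contains more than $H$ observations from the same third of the sample. Recall the exponents \eqref{exponents}.

\begin{theorem}\label{beta}
For all $d\ge1$, $s>0$, and $\theta>0$ with $\theta\notin\{1,2\}$,
\[
R_n(\mc C_\beta)\asymp n^{-\min(\kappa_1,\kappa_2)} .
\]
For $\theta\in\{1,2\}$, the same bounds hold with an extra factor $\sqrt{\log n}$ in the upper one. The upper bounds are attained by $\tilde Q_{n,\ep,\infty}$ with $\ep=n^{-\kappa_2/(2s)}$.
\end{theorem}

\begin{theorem}\label{alpha}
For all $d\ge1$, $s>0$, and $\theta>0$,
\[
R_n(\mc C_\alpha)=n^{-\min(\kappa_1,\kappa_2,\kappa_3)+\mathrm o(1)} .
\]
The exponent is attained by $\tilde Q_{n,\ep,H}$ with $\kappa=\min(\kappa_2,\kappa_3)$ and $\ep=n^{-\kappa/(2s)}$, where $H$ is given by \eqref{cap} for $\theta\le2$, and $H=\infty$ for $\theta>2$. The rate is exact up to constants if $\theta>2$, or if $\theta\ne1$ and $\kappa_1<\kappa$.
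\end{theorem}

\noindent\textbf{Remark 1.} (i) We have $\kappa_2<\kappa_1$ exactly when $s<s_1$, where
\[
s_1=\frac d4\ \ (\theta\ge2),\qquad s_1=\frac{d\theta}{6\theta-4}\ \ (1\le\theta\le2),\qquad s_1=\frac d2\ \ (\theta\le1).
\]
So summable mixing coefficients do not suffice for the independent rate.

\noindent(ii) We have $\kappa_3<\kappa_2$ exactly when $\theta<(1+\sqrt5)/2$ and $s<s_0$, where
\[
s_0=\frac d2\cdot\frac{1+\theta-\theta^2}{\theta^2+5\theta+3}\ \ (\theta\le1),\qquad
s_0=\frac d2\cdot\frac{\theta(1+\theta-\theta^2)}{\theta^3+\theta^2+5\theta+2}\ \ (\theta\ge1).
\]
Since $s_0<s_1$, the strong mixing exponent then passes through $\kappa_3$, $\kappa_2$, and $\kappa_1$ as $s$ grows.
\medskip

\noindent\textbf{Example 1.} For $s=d/4$ and $\theta=3/2$, the exponent drops from $1/2$ under independence to $6/13$ in both classes. For $s=d/20$ and $\theta=1/2$, it is $1/6$ under independence, $2/15$ in $\mc C_\beta$, and $11/96$ in $\mc C_\alpha$.
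\medskip

\noindent\textbf{Remark 2.} Every sequence used in the lower bounds is $m$-dependent, with $m$ depending on $n$. We do not identify the factor $n^{\mathrm o(1)}$ in Theorem \ref{alpha} or the logarithmic factors in Theorem \ref{beta}. The choices of $\ep$ and $H$ require knowledge of $s$ and $\theta$.

\section{Applications}

\noindent\emph{Quadratic R\'enyi entropy}

Restrict either class by $q_2\ge q_0$, with $q_0>0$ fixed and small enough. The densities in our lower bounds satisfy this restriction, and the logarithm is bi-Lipschitz on $[q_0,M]$. Hence Theorems \ref{beta} and \ref{alpha} hold for $h_2$, with the estimator $-\log\max(\tilde Q_{n,\ep,H},1/n)$.
\medskip

\noindent\emph{Divergence between two time series}

Let $\{(X_t,Y_t)\}$ satisfy one of the two mixing conditions, with $p_X,p_Y\in H_2^{(s)}(M)$. Proposition \ref{upper} also applies to $\int p_Xp_Y$, whose projection bias is $\mathrm O(\ep^{2s})$ by the Cauchy--Schwarz inequality. So our upper bounds hold for $\int(p_X-p_Y)^2$. The lower bounds carry over as well: take $\{Y_t\}$ i.i.d., independent of $\{X_t\}$, with a fixed density supported away from $p_X$.

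\section{Proofs}

We begin with three lemmas. Part \textit{(i)} of the first is due to Dehling and Philipp (1982), apart from the constant.

\begin{lemma}\label{groth}
Let $\alpha=\alpha(\mc F,\mc G)$, and let $S,S'$ be Hilbert space valued and measurable for $\mc F,\mc G$, respectively.
\begin{itemize}
\item[(i)] If $\|S\|\le y$ and $\|S'\|\le y'$, then $|\Ex\langle S,S'\rangle-\langle\Ex S,\Ex S'\rangle|\le8\alpha yy'$.
\item[(ii)] If $\mc F,\mc G$ are finite and $\varepsilon>0$, there are $F\in\mc F$, $G\in\mc G$ of probability at least $1-\varepsilon$ such that
\[
|\Cov(\phi1_F,\phi'1_G)|\le8\alpha\varepsilon^{-1}(\Ex\phi^2\,\Ex\phi'^2)^{1/2}
\]
for all real $\mc F$-measurable $\phi$ and $\mc G$-measurable $\phi'$.
\item[(iii)] If $S,S'$ are centered with covariances $\Sigma,\Sigma'$, then
\[
\langle S,S'\rangle^2=\OP\big(\|\Sigma\|\,\|\Sigma'\|+\alpha\,\tr\Sigma\;\tr\Sigma'\big).
\]
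\end{itemize}
\end{lemma}

\noindent\textit{Proof.} For \textit{(i)} we may assume, by approximation, that the $\sigma$-fields are finite. The covariance is a bilinear form of norm at most $4\alpha$ for the supremum norms. Grothendieck's factorization theorem, whose constant is less than 2 (see Pisier, 2012), gives probability measures $\mu$ on $\mc F$ and $\nu$ on $\mc G$ with
\[
|\Cov(\phi,\phi')|\le8\alpha\|\phi\|_{L_2(\mu)}\|\phi'\|_{L_2(\nu)} .
\]
Summing over coordinates proves \textit{(i)}. For \textit{(ii)}, let $F$ be the union of the atoms on which $\mu\le P/\varepsilon$, and define $G$ likewise. For \textit{(iii)}, replace $S$ by zero when $\|S\|^2>z\,\tr\Sigma$, which has probability at most $1/z$. Do the same for $S'$. Then apply \textit{(i)} to $SS^\top$ and $S'S'^\top$, and use Markov's inequality. \hfill$\Box$
\medskip

For a time interval $I$, let $U_I:=\sum_{t\in I}f(X_t)e(X_t)$.

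\begin{lemma}\label{cov}
If $\alpha(k)\le Ak^{-\theta}$ and $I$ has length $|I|\le\ell$, the covariance $\Sigma$ of $U_I$ satisfies
\[
\tr\Sigma\le C|I|\sum_{k=1}^{\ell}k^{-\theta},\qquad
\|\Sigma\|^2\le\frac{C|I|^2}{K}\sum_{k=1}^{\ell}k^{1-\theta}.
\]
\end{lemma}

\noindent\textit{Proof.} Let $\zeta_t$ be the centered summands and $C_k:=\Ex\zeta_0\zeta_k^\top$. Lemma \ref{groth}\textit{(i)} gives $|\tr C_k|\le C(1+|k|)^{-\theta}$. Each cube has probability at most $M/K$, so $\|C_k\|_{\op}\le M/K$. By the same lemma,
\[
|\tr(C_kC_l)|=|\Ex\langle\zeta_k,C_l\zeta_0\rangle|\le CK^{-1}(1+|k|)^{-\theta},
\]
and $k,l$ may be interchanged. Now sum over $|k|,|l|<\ell$. \hfill$\Box$

\begin{lemma}\label{mart}
Let $I_1,\ldots,I_q$ be consecutive time intervals of length $\ell$; the first or last may be shorter. Let $S_i$ be a centered vector determined by the observations in $I_i$, with $\|S_i\|\le y$. Let $\mc A_i$ be linear maps into one Euclidean space, with $\|\mc A_i\|_{\op}\le z$, all determined by observations at least $\ell$ steps before $I_1$. Then
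\[
\Ex\Big\|\sum_i\mc A_iS_i\Big\|\le C\,\Ex\Big(\sum_i\|\mc A_iS_i\|^2\Big)^{1/2}+Cq\,\alpha(\ell)\,yz .
\]
The same holds with time reversed.
\end{lemma}

\noindent\textit{Proof.} Treat odd and even $i$ separately. Let $\mc F_i$ be generated by all the maps and by $S_j$, $j\le i-2$. Applying Lemma \ref{groth}\textit{(i)} to $S_i$ and the unit vector along $\Ex(S_i|\mc F_i)$ gives $\Ex\|\Ex(S_i|\mc F_i)\|\le8\alpha(\ell)y$. Within each parity class, $d_i:=\mc A_i(S_i-\Ex(S_i|\mc F_i))$ are martingale differences. Hence $\Ex\|\sum d_i\|\le C\Ex(\sum\|d_i\|^2)^{1/2}$ by the inequality of Davis (1970), applied to inner products with an independent standard Gaussian vector. The triangle inequality finishes the proof. \hfill$\Box$
\bigskip

\noindent\textit{Proof of Proposition \ref{upper}.} \textit{(i)} Here $\mc R^\infty=\langle U-\Ex U,V-\Ex V\rangle$. Suppose first that $\alpha(k)\le Ak^{-\theta}$ with $\theta>2$. Lemmas \ref{groth}\textit{(iii)} and \ref{cov} give $(\mc R^\infty)^2=\OP(n^2/K+n^{2-\theta})$. This is $\OP(\omega^2)$, since $n^2/K=\omega/r$ and $\omega\ge1/r$.

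For general $\theta$, cut both thirds into blocks of length $\lceil L\rceil$, the last possibly shorter. By Lemma \ref{cov} and the assumption on $\omega$, the block covariances satisfy
\begin{equation}\label{HS}
\Big(\sum_I\|\Sigma_I\|\Big)^2\le\frac{C\omega}{r}\sum_{k\le\lceil L\rceil}k^{1-\theta}\le C\omega^2,
\end{equation}
with an extra factor $\log n$ if $\theta=2$.

Under absolute regularity we may take the two thirds independent, at a cost $\beta(n)\to0$ in total variation. By the coupling lemma of Berbee (1979), the odd blocks can be replaced by independent copies, each differing from the original with probability at most $\beta(\lceil L\rceil)\le Ar$. Do this also for the even blocks, separately in each third. We obtain $U^*,V^*$ with unchanged means, with $(U,U^*)$ independent of $(V,V^*)$, and with
\[
\Ex\|U-U^*\|_1+\Ex\|V-V^*\|_1\le Cnr .
\]
All coordinates of these four vectors are nonnegative with mean at most $Mn/K$. So the replacement changes $\mc R^\infty$ by at most $C\omega$ in mean. Finally, the second moment of $\langle U^*-\Ex U,V^*-\Ex V\rangle$ is at most a constant times the bound \eqref{HS}.
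\medskip

\noindent\textit{(ii)} Our bounds will not depend on $f,g$. By approximation we may therefore assume that $f,g$ take finitely many values and vanish outside finitely many cubes. All vectors below then take finitely many values.

Fix a small $\eta>0$ and let $n$ be large. Write $x\lesssim y$ for $x\le Cn^{c\eta}y$, where $C$ may depend on $\eta$ but $c$ depends only on $\theta$. It suffices to show that $|\mc R^H|\lesssim\omega$ with probability tending to one.

Put $h:=\lceil3/\eta\rceil$ and $N:=\lfloor n^{\eta/h}\rfloor$. The \emph{levels} are the numbers $\lceil L\rceil N^i$, $i\ge0$, up to the first one $\bar\ell\ge n$. Their number is bounded in terms of $\eta$. For each level $\ell$, cut each third into $\ell$-blocks, the last possibly shorter. An $N\ell$-block has at most $N$ children.

Let $b^*:=\omega^2\sigma^{-4}n^{\theta-1}$. The assumptions on $\omega$ give
\[
b^*\ge n^{\gamma/\theta},\qquad \sigma^2b^*\ge\omega n^{\theta-\gamma}\ge L^2n^{\theta-\gamma},
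\]
where $\theta-\gamma=\theta^2/(1+2\theta)>0$. If $b^*\ge n$, put $b:=\infty$. Otherwise let $b$ be the largest level not exceeding $b^*$; it exists because $\sigma^2\le L$. In the latter case,
\begin{equation}\label{b}
L^2\le\sigma^2b,\qquad \frac{\omega}{\sigma^2b}+nb^{-1-\theta}\lesssim n^{\gamma-\theta},\qquad \sigma^2nb^{-\theta}\lesssim\omega .
\end{equation}

\emph{Step 1: pruned sums.} We attach to each block $I$ a centered vector $S_I$, determined by the summands in $I$, with covariance $\Sigma_I$. We describe the first third; the last is treated identically. At the lowest level, $S_I:=U_I-\Ex U_I$.

Put $y_k:=n^{3\eta}\sigma\sqrt k$. Call an $\ell$-block $I$ \emph{heavy} if $\|S_I\|>n^\eta\sigma\sqrt\ell$, or if, for some level $k$ with $b\le k\le\ell$,
\begin{equation}\label{heavy}
\Big\|\sum_{k\text{-blocks }I'\subset I}S_{I'}S_{I'}^\top\Big\|_{\op}>5y_k^2 .
\end{equation}
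Let $G$ be an $N\ell$-block with children $I_j$. Apply Lemma \ref{groth}\textit{(ii)} with $\varepsilon=NA\ell^{-\theta}$ to each pair of nonadjacent children. Let $F_j$ be the intersection of the events obtained for $I_j$. Then $P(F_j^c)\le N^2A\ell^{-\theta}\le1/N$, since $\ell^{-\theta}\le n^{-\kappa}$ and we may assume $\eta<\kappa$.

Call $G$ \emph{good} if all $F_j$ occur and fewer than $2h$ children are heavy. Define
\[
S_G:=1\{G\text{ good}\}\sum_jS_{I_j}-c_G,
\]
where the constant vector $c_G$ makes $S_G$ centered.

For a fixed vector $v$, put $\phi_j:=\langle v,S_{I_j}\rangle$. The variance of $\sum\phi_j1_{F_j}$ is at most $(3+8)\sum\Ex\phi_j^2$, where 3 accounts for equal or adjacent indices. Its squared mean is at most $N\sum P(F_j^c)\Ex\phi_j^2\le\sum\Ex\phi_j^2$. Thus $\Sigma_G\le12\sum_j\Sigma_{I_j}$ as quadratic forms. By Lemma \ref{cov} and \eqref{HS}, at every level,
\begin{equation}\label{second}
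\Ex\|S_I\|^2\le C\sigma^2|I|\log n,\qquad \sum_I\|\Sigma_I\|\lesssim\omega .
\end{equation}
Induction over the levels also gives
\begin{equation}\label{mass}
\|S_I\|_1\le C|I|,\qquad \Ex|S_I|\le C|I|/K\ \text{ in each coordinate}.
\end{equation}

\emph{Step 2: deterministic bounds.} If $z$ bounds $\|S_I\|$ at level $\ell$, then $2(2hz+Nn^\eta\sigma\sqrt\ell)$ bounds it at level $N\ell$. Starting from $z=2\lceil L\rceil$ and using \eqref{b}, we get
\begin{equation}\label{norm}
\|S_I\|\le C(L+n^{2\eta}\sigma\sqrt k)\le y_k\quad\text{for all $k$-blocks with }k\ge b .
\end{equation}
Let $w_I$ be the indicator that all blocks of higher level containing $I$ are good. For $k\ge b$, let $\Phi_k:=\sum_Iw_IS_IS_I^\top$, summed over the $k$-blocks of one third. We claim that
\begin{equation}\label{opnorm}
\|\Phi_k\|_{\op}\le CNy_k^2\lesssim\sigma^2k .
\end{equation}
To see this, form the analogous sum within each block $G$, using only the ancestors up to $G$. It is zero if $G$ is not good, and otherwise it is the sum of the children's sums. A child that is not heavy contributes at most $5y_k^2$. So a bound $z$ at one level gives $2hz+5Ny_k^2$ at the next.

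\emph{Step 3: pruning is rare.} Fix a level $k$ with $b\le k<n$. Enumerate the $k$-blocks of one third and let $W_i:=S_{I_i}/y_k$, padded with zeros to a power of two. For a dyadic interval $Q$ of indices, put
\[
\Psi_Q:=\sum_{i\in Q}W_iW_i^\top,\qquad O_Q:=\sum_{i,i'\in Q,\ i'\ge i+2}\langle W_i,W_{i'}\rangle^2 .
\]
If $O_Q\le1$, then $\|\Psi_Q\|^2\le5|Q|$ by \eqref{norm}. The pairs with $i'\ge i+2$ are partitioned into products $Q\times Q'$ of nonadjacent dyadic intervals of equal length $j$ with adjacent parents. There are at most $Cn/(jk)$ products for each $j$. Summing over all of them, define
\[
Z:=\sum\langle\Psi_Q,\Psi_{Q'}\rangle\,1\{O_Q\le1\}\,1\{O_{Q'}\le1\}.
\]
Lemma \ref{groth}\textit{(i)}, \eqref{second}, and \eqref{b} give
\[
\Ex Z\le y_k^{-4}\Big(\sum_i\|\Sigma_{I_i}\|\Big)^2+C\sum_{j=1,2,4,\ldots}\frac{n}{jk}\,(jk)^{-\theta}j\ \lesssim\ n^{\gamma-\theta}.
\]
If $Z\le1$, induction on $|Q|$ shows that $O_Q\le1$ for all $Q$. The Gram matrix of the $W_i$ then has operator norm at most $3+\sqrt2$, so \eqref{heavy} fails for this $k$ and every $I$.

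Together with Markov's inequality and \eqref{second}, this shows that a block below the top level is heavy with probability at most $n^{-\eta}$, if $\eta$ is small. Among $2h$ heavy children, $h$ are pairwise nonadjacent. Hence, for an $N\ell$-block $G$,
\begin{equation}\label{bad}
P(G\text{ not good})\le N^3A\ell^{-\theta}+N^h\big(n^{-\eta h}+h\alpha(\ell)\big)\lesssim\ell^{-\theta}\le r .
\end{equation}
Let $S$ and $S'$ be the top level vectors of the two thirds. Since $c_G=-\Ex\,1\{G\text{ not good}\}\sum_jS_{I_j}$, \eqref{mass} and \eqref{bad} yield
\begin{equation}\label{loss}
\sum_G\|c_G\|_1\lesssim nr,\qquad \Ex\|U-\Ex U-S\|_1\lesssim nr .
\end{equation}

\emph{Step 4: reduction to $\langle S,S'\rangle$.} First apply the above with $f$ the indicator of the finitely many cubes, so that $U$ is a vector of counts. Write $U=\Ex U+S+\Delta_0$. The coordinates of $\Ex U$ are at most $H/2$. So $U_j>H$ implies $U_j\le4\max(|S_j|,|\Delta_{0,j}|)$, and hence $U_j\le16S_j^2/H+4|\Delta_{0,j}|$. By \eqref{cap}, \eqref{second}, and \eqref{loss}, the expected number of discarded observations is $\lesssim nr$. Therefore $\Ex\|U-U^H\|_1\lesssim nr$ for every $f$.

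Now put $\hat U:=U^H-\Ex U$ and $\Delta:=\hat U-S$, and define $\hat V,\Delta'$ likewise. Then
\[
\Ex\|\Delta\|_1\lesssim nr,\qquad \Ex|\mc R^H-\langle\hat U,\hat V\rangle|\lesssim\omega .
\]
As $|\hat U_j|\le H$, we have $\hat U_j^2\le4S_j^2+2H|\Delta_j|$. So the vectors $\hat U,\Delta,S$ and their counterparts have mean squared norm $\lesssim n\sigma^2+Hnr\lesssim n\sigma^2+\omega$. Moreover,
\[
|\langle\hat U,\hat V\rangle-\langle S,S'\rangle|\le\langle|\Delta|,|\hat V|\rangle+\langle|S|,|\Delta'|\rangle .
\]
Replace each vector on the right by zero when its squared norm exceeds $n^\eta$ times its mean. With probability tending to one this changes nothing. By Lemma \ref{groth}\textit{(i)} and \eqref{mass}, the right side then has mean
\[
\lesssim nr\cdot n/K+n^{-\theta}(n\sigma^2+\omega)\lesssim\omega .
\]
It remains to bound $\langle S,S'\rangle$. If $b^*\ge n$, then $n^{2-\theta}\sigma^4\le\omega^2$, and Lemma \ref{groth}\textit{(iii)} with \eqref{second} finishes the proof. Assume from now on that $b^*<n$.

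\emph{Step 5: merging blocks.} For levels $k,\ell\ge b$, let
\[
D(k,\ell):=\Ex\Big(\sum_{I,I'}w_Iw_{I'}\langle S_I,S_{I'}\rangle^2\Big)^{1/2},
\]
where $I$ runs over the $k$-blocks of the first third and $I'$ over the $\ell$-blocks of the last. Thus $D(\bar\ell,\bar\ell)=\Ex|\langle S,S'\rangle|$.

The matrices $\Phi_b,\Phi_b'$ of the two thirds have rank at most $2n/b$. By \eqref{opnorm}, their squared Hilbert--Schmidt norms are $\lesssim\sigma^4nb$. Lemma \ref{groth}\textit{(i)} and \eqref{second} give
\[
D(b,b)^2\le\Ex\langle\Phi_b,\Phi_b'\rangle\lesssim\omega^2+n^{1-\theta}\sigma^4b\le2\omega^2 .
\]

Let $b\le\ell<\bar\ell$ and $b\le k\le N\ell$. Define $\mc Av:=(w_I\langle S_I,v\rangle)_I$. Then $\|\mc A\|_{\op}\lesssim\sigma\sqrt\ell$ by \eqref{opnorm}. The matrix in $D(k,N\ell)$ has columns $w_G\mc AS_G$, indexed by the $N\ell$-blocks $G$ of the last third. Let $d_{I'}$ be the matrix with $\mc AS_{I'}$ in the column of the parent of $I'$ and zeros elsewhere. Multiplying columns by indicators cannot increase the norm, so
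\[
D(k,N\ell)\le\Ex\Big\|\sum_{I'}d_{I'}\Big\|+\sum_G\Ex\|\mc Ac_G\|_1 .
\]
The last sum is $\lesssim\omega$ by \eqref{mass} and \eqref{loss}. Apply Lemma \ref{mart} to the first term. Its error term is $\lesssim(n/\ell)\ell^{-\theta}\sigma^2\ell\lesssim\omega$ by \eqref{b}. For its main term,
\[
\Ex\Big(\sum_{I'}\|d_{I'}\|^2\Big)^{1/2}\le D(k,\ell)+\sum_{I'}\Ex(1-w_{I'})\|d_{I'}\| .
\]
Here $\|d_{I'}\|\lesssim\sigma^2\ell$, and $P(w_{I'}=0)\lesssim\ell^{-\theta}$ by \eqref{bad}. So the last sum is again $\lesssim\omega$. We have shown that
\[
D(k,N\ell)\le CD(k,\ell)+Cn^{c\eta}\omega .
\]
Time reversal gives the same inequality with the thirds interchanged. Raising the two levels alternately, we reach $(\bar\ell,\bar\ell)$ in a bounded number of steps. Hence $\Ex|\langle S,S'\rangle|\lesssim\omega$. \hfill$\Box$
\bigskip

\noindent\textit{Proof of Proposition \ref{labels}.} Put $\lambda:=\log^2T$. In this proof $\lesssim$ hides a constant times a power of $\lambda$, and \emph{negligible} means smaller than every power of $1/T$. Let $\rho:=a\delta T^2/b$. By \eqref{labelcond},
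\begin{equation}\label{rho}
\rho\le T^{-\eta}J^{-\theta}\le T^{-\eta}\delta^2,\qquad a\delta T\asymp\rho/J,\qquad \delta^2J\ge1 .
\end{equation}

\emph{Step 1: construction.} Between any two consecutive integers place a cut with probability $1/T$. Call the intervals between cuts \emph{epochs}. Make each pair of integers $(u,v)$ with $v\ge u+2b$ a \emph{link} with probability $T^{-2}$, and identify the link with the square $[u,u+b)\times[v,v+b)$. All these choices are independent and form the \emph{environment}. Define
\[
P_{tt'}:=aT^2b^{-2}\,\#\{\text{links containing }(t,t')\}.
\]
Then $P_{tt'}=0$ unless $t'-t>b$. Also $\Ex P_{tt'}\le a$, with equality if $t'-t\ge3b$. One link contributes a matrix whose operator norm, row sums, and column sums are at most $\rho/\delta$.

Call an interval $G$ \emph{regular} if $|G|\le\lambda T$ and at most $\lambda^3$ links meet $G\times G$. Subintervals of a regular interval are regular. By geometric and binomial tail bounds, the epoch of a given time is irregular with negligible probability. For regular $G$ and $t\in G$, put
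\[
\mathrm{in}_G(t):=1-\sum_{u\in G}P_{ut},\qquad \mathrm{out}_G(t):=1-\sum_{v\in G}P_{tv}.
\]
The sums here are at most $\lambda^3\rho/\delta\le\delta/2$, and $a|G|\le1/2$.

Start a Markov chain at $t\in G$ with probability $a\,\mathrm{in}_G(t)$; with the remaining probability it never starts. It jumps within $G$ according to $P_{tt'}$ and stops at $t$ with probability $\mathrm{out}_G(t)$. Let $\mu_G$ be the law of the set of visited times:
\begin{equation}\label{chain}
\mu_G\{t_1<\cdots<t_i\}=a\,\mathrm{in}_G(t_1)P_{t_1t_2}\cdots P_{t_{i-1}t_i}\,\mathrm{out}_G(t_i).
\end{equation}
By induction on $t$, each time is visited with probability exactly $a$. In particular, $\mu_G(\emptyset)\ge1/2$. For a subinterval $G'$, the first visit to $G'$ is at $t$ with probability $a-\sum_{u\in G'}aP_{ut}$. It follows that the trace of $\mu_G$ on $G'$ is $\mu_{G'}$.

Given the environment, choose the visits independently for all labels and epochs. Use $\mu_G$ in a regular epoch $G$, and independent Bernoulli$(a)$ variables in an irregular one. The sequence is stationary, and \textit{(i)} follows from the construction. A repeated visit in $[1,T/10]$ requires a cut in this interval, a link meeting its square, or an irregular epoch. This has probability at most $0.1+0.01+\mathrm o(1)$, which proves \textit{(ii)}.

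For \textit{(iii)}, we show that, up to negligible terms in the first two bounds,
\begin{equation}\label{three}
\alpha(1)\lesssim\rho/J,\qquad \alpha(3b)\lesssim\rho^2/J,\qquad \alpha(\lceil3\lambda T\rceil)=0 .
\end{equation}
This suffices by monotonicity, since $\rho/J\le CT^{-\eta}b^{-\theta}$ and $\rho^2/J\le T^{-\eta-\theta}$. For the last relation, no regular epoch crosses such a gap. The past and future are thus conditionally independent, and their conditional laws depend on disjoint parts of the environment.

\emph{Step 2: conditioning.} Let $k\in\{1,3b\}$, and consider events $E_-$ in the past $t\le0$ and $E_+$ in the future $t\ge k$. Let $\mc H_-$ be generated by the cuts inside the past and the links meeting past${}\times{}$past. Define $\mc H_+$ likewise. These $\sigma$-fields are independent, because no square with $v\ge u+2b$ meets both products.

Let $G_-$ be the past part of the epoch of $0$, and $G_+$ the future part of the epoch of $k$. When both epochs are regular, the trace property shows that $P(E_\pm|\text{environment})$ agrees with an $\mc H_\pm$-measurable variable. Hence these two conditional probabilities have negligible covariance.

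The conditional covariance of $1_{E_-}$ and $1_{E_+}$ vanishes outside the event $\mc E$ that $0$ and $k$ lie in one regular epoch. Let $\mc H$ be generated by $\mc H_\pm$ and all cuts. Let $\mc E'\in\mc H$ be the event that $0$ and $k$ lie in one epoch and $G_\pm$ are regular. Then $\mc E\subset\mc E'$, and $P(\mc E'\setminus\mc E)$ is negligible. We work on $\mc E'$.

\emph{Step 3: one label.} Write $\mu_\pm:=\mu_{G_\pm}$. Let $D_-$ and $D_+$ be diagonal matrices with entries $1/\mathrm{out}_{G_-}(t)$ and $1/\mathrm{in}_{G_+}(t')$; both have operator norm at most 2. Let $P^\times$ be the $G_-\times G_+$ block of $(P_{tt'})$. On $\mc E$, let $P^{\rm gap}_{tt'}$ be the total weight of the paths from $t\in G_-$ to $t'\in G_+$ that have intermediate points, all of them in $(0,k)$. Put
\[
W:=a^{-1}D_-(P^\times+P^{\rm gap})D_+-\one\one^\top .
\]
With $[F]$ denoting the point mass at a set $F$, define
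\[
\nu_t:=\sum_{\max F=t}\mu_-(F)([F]-[\emptyset]),\qquad
\nu'_{t'}:=\sum_{\min F=t'}\mu_+(F)([F]-[\emptyset]).
\]
On $\mc E$, the joint law of the visits of one label in $G_-$ and $G_+$ is
\begin{equation}\label{joint}
\mu_-\otimes\mu_++\sum_{t,t'}W_{tt'}\,\nu_t\otimes\nu'_{t'} .
\end{equation}
Indeed, by \eqref{chain} this is correct on pairs of nonempty sets, and it has the correct marginals.

Regard sets as count vectors, and let $\mc P$ be the law of the Poisson counts on $G_-$. Let $u_t$ be the density of $\nu_t*\mc P$ with respect to $\mu_-*\mc P$, and define $u'_{t'}$ likewise. These functions are centered. We claim that, with $\tau:=Ca\delta$,
\begin{equation}\label{bessel}
\Big\|\sum_tz_tu_t\Big\|_{L_2(\mu_-*\mc P)}^2\le\tau\sum_tz_t^2,
\end{equation}
and the same for $u'$.

Split $\nu_t$ into the parts with $|F|=1$ and $|F|\ge2$. For either part, let $m_t$ be the total $\mu_-$-mass of the sets $F$ involved. Before convolution, the squared norm for that part is
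\[
\sum z_t^2m_t+\Big(\sum z_tm_t\Big)^2\Big/\mu_-(\emptyset)\le2\sum z_t^2m_t .
\]
Convolution does not increase it, by Jensen's inequality. For $|F|\ge2$ we have $m_t\le a\sum_{u\in G_-}P_{ut}\le a\delta$. For $|F|=1$ we have $m_t\le a$, which suffices if $\pi\le a$.

If $\pi>a$, use $\mu_-*\mc P\ge\mc P/2$ for the singleton part. The measures $([\{t\}]-[\emptyset])*\mc P$ have $\mc P$-densities $x_t/\pi-1$, where $x_t$ is the count at $t$. These densities are orthogonal with squared norm $1/\pi$. So the singleton part has squared norm at most $2a^2\pi^{-1}\sum z_t^2\le4a\delta\sum z_t^2$. This proves \eqref{bessel}.

\emph{Step 4: all labels.} Integrating out the other epochs turns $1_{E_\pm}$ into functions $\phi_\pm$ of the counts in $G_\pm$. They take values in $[0,1]$ and are determined by $\mc H$. Decompose them orthogonally as $\sum_\Lambda\phi_{\pm,\Lambda}$ over sets $\Lambda$ of labels (the Hoeffding decomposition).

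Expanding the product over labels of \eqref{joint}, after convolution, gives the conditional covariance
\[
\sum_{\Lambda\ne\emptyset}\big\langle\hat\phi_{-,\Lambda},\,W^{\otimes|\Lambda|}\hat\phi_{+,\Lambda}\big\rangle .
\]
Here $\hat\phi_{-,\Lambda}$ is the array of inner products of $\phi_-$ with $\bigotimes_{j\in\Lambda}u_{t_j}$, and $\hat\phi_{+,\Lambda}$ is defined likewise. These arrays are $\mc H$-measurable. By \eqref{bessel}, $\|\hat\phi_{\pm,\Lambda}\|\le\tau^{|\Lambda|/2}\|\phi_{\pm,\Lambda}\|_{L_2}$. The Cauchy--Schwarz inequality now gives, up to a negligible term,
\begin{equation}\label{tensor}
\alpha(k)\le\Ex\sup_{j\ge1}\tau^j\big\|\Ex(1_{\mc E}W^{\otimes j}|\mc H)\big\|_{\op}.
\end{equation}

\emph{Step 5: tensor powers.} Write $\bar P:=\Ex(P^\times|\mc H)$ and $W=W_0+W_1$, where
\begin{align*}
W_0&:=a^{-1}D_-(P^\times-\bar P)D_+,\\
W_1&=(D_-\one\one^\top D_+-\one\one^\top)+a^{-1}D_-(\bar P-a\one\one^\top+P^{\rm gap})D_+ .
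\end{align*}
On $\mc E$, the bounds on the length and the number of links give $\tau\|W\|_{\op},\ \tau\|W_0\|_{\op}\lesssim\rho$. By \eqref{rho}, both are at most $J^{-\theta}$. So the terms of \eqref{tensor} with $j>2+1/\theta$ are $\lesssim\rho^2/J$, uniformly in $j$.

For the finitely many other $j$, replacing $W^{\otimes j}$ by $W_0^{\otimes j}$ costs at most $j\,\Ex1_{\mc E}\tau\|W_1\|_{\op}$. We may then replace $1_{\mc E}$ by $1_{\mc E'}$ at negligible cost, because $\|W_0\|_{\op}$ is bounded by a power of $T$.

We first bound $W_1$. Since $\|D_\pm\one-\one\|\lesssim\rho\sqrt b/\delta$ and $\|\one\|\lesssim\sqrt T$, its first part contributes $\lesssim a\rho\sqrt{bT}\lesssim\rho^2/J$ by \eqref{rho}. For the second part there are two cases.
\begin{itemize}
\item Let $k=3b$. All links meeting $G_-\times G_+$ are independent of $\mc H$, so $\bar P=a\one\one^\top$. Also $\|P^{\rm gap}\|_{\op}\lesssim(\rho/\delta)^2$. This matrix vanishes unless two distinct links meet $G_-\times(0,k)$ and $(0,k)\times G_+$, which has probability $\lesssim J^{-2}$. The contribution is $\lesssim\rho^2/(\delta J^2)\le\rho^2/J$.
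\item Let $k=1$, so that $P^{\rm gap}=0$. The matrix $\bar P-a\one\one^\top$ is a matrix with entries in $[-a,0]$, plus the contribution of the links known to $\mc H_\pm$. The former has norm $\lesssim aT$. The latter has norm $\lesssim\rho/\delta$ and is nonzero with probability $\lesssim1/J$, since one side of such a link must contain both $0$ and $1$. The contribution is $\lesssim\rho/J$.
\end{itemize}

Finally, let $\chi_u$ be the indicator vector of $[u,u+b)$, restricted to $G_-$ or $G_+$. Given $\mc H$, the matrix $W_0$ is a sum of the matrices $(T/b)^2D_-\chi_u\chi_v^\top D_+$ multiplied by independent centered Bernoulli$(T^{-2})$ variables. Their cumulants satisfy $c_1=0$ and $|c_i|\le C_iT^{-2}$. By the moment-cumulant formula, $\Ex(W_0^{\otimes j}|\mc H)$ is a sum over the partitions of $\{1,\ldots,j\}$ without singletons. Each term is a tensor product in which a part of size $i$ gives the factor
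\[
c_i(T/b)^{2i}\,D_-^{\otimes i}\Big(\sum_{(u,v)}\chi_u^{\otimes i}(\chi_v^{\otimes i})^\top\Big)D_+^{\otimes i}.
\]
The summands have nonnegative entries, so extending the sum to all $u,v$ can only increase its operator norm. Moreover,
\[
\Big\|\sum_u\chi_u^{\otimes i}\Big\|^2=\sum_{u,u'}\langle\chi_u,\chi_{u'}\rangle^i\lesssim Tb^{i+1}.
\]
Hence $\tau^i$ times the norm of the factor is $\lesssim\rho^ib/T\lesssim\rho^i/J$. Since $i\ge2$, we get $\tau^j\|\Ex(W_0^{\otimes j}|\mc H)\|_{\op}\lesssim\rho^2/J$. This proves \eqref{three}. \hfill$\Box$
\bigskip

\noindent\textit{Proof of Theorems \ref{beta} and \ref{alpha}: upper bounds.} Take $\kappa=\kappa_2$ in Theorem \ref{beta} and $\kappa=\min(\kappa_2,\kappa_3)$ in Theorem \ref{alpha}. Then $\ep^{2s}=r$ and $K=r^{-d/(2s)}$. The two conditions on $\omega$ in Proposition \ref{upper} become $\kappa\le\kappa_2$ and $\kappa\le\kappa_3$.

The standard bound for piecewise polynomial approximation (see DeVore and Popov, 1988) gives
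\[
0\le q_2-\|\Pi_\ep p\|_{L_2}^2=\|p-\Pi_\ep p\|_{L_2}^2\le C\ep^{2s}=Cr .
\]
We have $\Pi_\ep(x,y)=K\langle e(x),e(y)\rangle\sum_i\varphi_i(x)\varphi_i(y)$, with a fixed number of uniformly bounded functions $\varphi_i$. Split them into positive and negative parts. Then $\tilde Q_{n,\ep,H}$ is a fixed linear combination of statistics $Kn^{-2}\langle U^H,V^H\rangle$. The same combination of $Kn^{-2}\langle\Ex U,\Ex V\rangle$ equals $\|\Pi_\ep p\|_{L_2}^2$. By Proposition \ref{upper}, the remainders $Kn^{-2}\mc R^H$ are $\OP(r)$, $\OP(r\sqrt{\log n})$, or $\OP(rn^\eta)$ in the respective cases.

The linear terms, such as $Kn^{-2}\langle U-\Ex U,\Ex V\rangle$, are centered sample means of bounded functions. Apply Lemma \ref{mart} with $\ell=\lceil n^{1/(1+\theta)}\rceil$, and bound the block variances by Lemma \ref{groth}\textit{(i)}. Their mean absolute values are then at most
\[
C\Big(n^{-1}\sum_{k\le\ell}k^{-\theta}\Big)^{1/2}+C\ell^{-\theta}\le Cn^{-\kappa_1},
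\]
with an extra factor $\sqrt{\log n}$ if $\theta=1$. All the upper bounds follow. \hfill$\Box$
\bigskip

\noindent\textit{Proof of Theorems \ref{beta} and \ref{alpha}: lower bounds.} Suppose one sequence in $\mc C$ has $q_2=q$, and all members of a finite family in $\mc C$ have $q_2=q'$. If the law of the first sample is within total variation distance $1/3$ of a mixture over the family, then $R_n(\mc C)\ge|q-q'|/2$.

By dilation, choose a smooth compactly supported $p_0\in H_2^{(s)}(M/2)$ that equals a constant $c_0\in(0,1)$ on $[0,1]^d$. Below, $c>0$ is a small constant.

\emph{The exponent $\kappa_1$.} Let $p_1$ be a translate of $p_0$ with disjoint support. The mixture $(1-v)p_0+vp_1$ has $q_2=(1-2v+2v^2)\|p_0\|_{L_2}^2$. Independent samples with $v=1/4$ and $v=1/4+cn^{-1/2}$ give a lower bound of order $n^{-1/2}$.

Next let $\ell:=\lfloor n^{1/(1+\theta)}\rfloor$ and mark each time independently with probability $c/n$. Draw $X_t$ from $p_1$ if $(t-\ell,t]$ contains a mark, and from $p_0$ otherwise. Then $\beta(k)=0$ for $k\ge\ell$. Ignoring the marks at times $t\le0$ makes the future independent of the past, and changes it with probability at most $c\ell/n$. So $\beta(1)\le2c\ell/n\le A\ell^{-\theta}$. The sample is within distance $2c$ of an independent $p_0$-sample, while $v\asymp n^{-\theta/(1+\theta)}$. Thus $R_n(\mc C_\beta)$ is at least of order $n^{-\kappa_1}$.

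\emph{Perturbations.} For $r=n^{-\kappa}$, divide $[0,1]^d$ into $K:=\lceil r^{-1/(2s)}\rceil^d$ equal cubes $Q_j$. Let $\psi\ne0$ be smooth and supported inside the unit cube, with $\int\psi=0$ and $|\psi|\le1$. Let $\psi_j$ be its copy rescaled to $Q_j$. For signs $\xi_j$, consider
\begin{equation}\label{pert}
p_\xi:=p_0+c_0z\sum_{j\le K'}\xi_j\psi_j,\qquad 0<z\le1,\quad z^2K'/K\le r .
\end{equation}
The difference of order $i:=\lfloor s\rfloor+1$ of the perturbation has $L_2$-norm at most $C\sqrt r\min(1,K^{1/d}\|h\|)^i\le C\|h\|^s$. So $p_\xi\in H_2^{(s)}(M)$ once $\psi$ is multiplied by a small constant. Its functional exceeds that of $p_0$ by a fixed multiple of $z^2K'/K$.

\emph{The exponent $\kappa_2$ for $\theta\ge2$.} This is the classical bound for independent samples. Take $\kappa=\kappa_2$, $K'=K$, $z=c\sqrt r$, and uniformly random $\xi$. The $\chi^2$-divergence of the mixture from the $p_0$-sample is at most $\exp(c^4n^2r^2/K)-1$. This is small, because $n^2r^2\le K$.

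\emph{A common scheme.} The remaining cases use a sequence $B_t$ with labels $j\le K'$, taken either from Proposition \ref{labels} or with i.i.d.\ Bernoulli$(a)$ entries. Give every visit a sign. Under the \emph{null}, the signs are independent and fair. Under the \emph{alternative} $\xi$, every visit of label $j$ has sign $\xi_j$. For each time, label, and sign, add an independent $Po(\pi)$ number of background points.

Fix an integer window $L\le n$, with $L\le b$ if Proposition \ref{labels} is used. Let $w$ be the probability that $(t-L,t]$ contains exactly one point. If it does, with label $j$ and sign $\varsigma$, then with probability $c_0$ draw $X_t$ from the density $K(1_{Q_j}+\varsigma\psi_j)$. In all other cases draw $X_t$ from the density proportional to
\[
p_0-c_0w\frac K{K'}\sum_{j\le K'}1_{Q_j}.
\]
This is nonnegative, since $wK\le K'$ in each case below. All draws are conditionally independent.

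By symmetry in the labels, the marginal density is $p_0$ under the null. Under the alternative it is \eqref{pert} with $z=Kw_B/K'$, where $w_B$ is the probability that the window contains one visit and no background point. Put $\mu:=LK'a$. By property \textit{(i)},
\[
\mu-\mu^2\le e^{2LK'\pi}w_B\le\mu .
\]
Given that no label is visited twice in $(1-L,n]$, the null and the uniform mixture of alternatives give the sample the same law. So it remains to check mixing, to bound the probability of a repeat by $1/3$, and to verify $z^2K'/K\asymp r$.

\emph{The exponent $\kappa_2$ for $\theta<2$.} We may assume $\kappa_2<\kappa_1$. Then $s<d/2$, so $Kr\to\infty$. Take $\kappa=\kappa_2$, i.i.d.\ entries $B_{j,t}$, and
\begin{equation}\label{runs}
L=\lfloor r^{-1/\theta}\rfloor,\qquad K'=\lfloor Kr\rfloor,\qquad a=\frac c{KL},\qquad \pi=0 .
\end{equation}
Then $w\le\mu=cK'/K\le cr$ and $z\asymp c$. As for the marked sequence above, $\beta(k)=0$ for $k\ge L$, and $\beta(1)\le2\mu\le AL^{-\theta}$. A repeat has probability at most
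\[
K'(2na)^2\le4c^2rn^2/(KL^2)\le Cc^2 .
\]
This completes the proof of Theorem \ref{beta}. For Theorem \ref{alpha}, only the case $\kappa_3<\min(\kappa_1,\kappa_2)$ remains. Take any $\kappa>\kappa_3$ close enough to $\kappa_3$, and use Proposition \ref{labels} with $T=20n$.

\emph{The exponent $\kappa_3$ for $\theta\le1$.} Again $s<d/2$, and we use \eqref{runs}. Now $\delta=1$ and $a\le Cn^{-(1+\gamma)\kappa/\kappa_3}$, so \eqref{labelcond} holds for some $\eta>0$. As $\kappa<\kappa_1$, we have $L\le n^{1/(1+\theta)}\le b$. Let $\alpha_B$ be the mixing coefficient of $B_t$. Under both hypotheses,
\[
\alpha(k)\le\alpha_B(k-L)\quad(k\ge2L),\qquad \alpha(k)\le\alpha_B(k)+2\mu\quad(k<2L).
\]
The second bound follows by computing the future without the visits before time $k$. Since $\mu\le cL^{-\theta}$, the sequences belong to $\mc C_\alpha$. Property \textit{(ii)} bounds the probability of a repeat. Hence $R_n(\mc C_\alpha)$ is at least of order $n^{-\kappa}$.

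\emph{The exponent $\kappa_3$ for $\theta>1$.} Take
\[
L=1,\qquad K'=K,\qquad a=\sqrt r/K,\qquad \pi=1/K .
\]
Then $z\asymp\sqrt r$ and $z\le\sqrt r$. Under the alternative, the counts with sign $\xi_j$ are $B_{j,t}$ plus $Po(\pi)$ noise, and the other counts are independent of them. Under the null, the total counts are $B_{j,t}$ plus $Po(2\pi)$ noise, and all signs are independent and fair. In both cases $X_t$ is a function of a vector as in property \textit{(iii)} and of independent randomness. This does not increase $\alpha(k)$.

For both noise levels, $\delta\asymp\sqrt r$ and $a\delta\le r/K\le n^{-(1+\gamma)\kappa/\kappa_3}$. The inequality $\kappa_3<\kappa_2$ forces $\theta<2$ and gives $1+\gamma+2\kappa_3/\theta<2$. Hence
\[
\kappa_3<\frac{\theta(1-\gamma)}2<\frac{\theta}{1+2\theta},
\]
so $\delta^2\ge1/J$ for $\kappa$ close to $\kappa_3$. Thus \eqref{labelcond} holds, and $R_n(\mc C_\alpha)$ is again at least of order $n^{-\kappa}$. Letting $\kappa$ decrease to $\kappa_3$ completes the proof. \hfill$\Box$

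\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahmad, I.A.\ (1979), `Strong consistency of density estimation by orthogonal series methods for dependent variables with applications', {\it Ann.\ Inst.\ Statist.\ Math.}, 31, 279--288.

Berbee, H.C.P.\ (1979), {\it Random Walks with Stationary Increments and Renewal Theory}, Amsterdam: Mathematisch Centrum.

Bickel, P.J., Ritov, Y.\ (1988), `Estimating integrated squared density derivatives: sharp best order of convergence estimates', {\it Sankhy\=a A}, 50, 381--393.

Birg\'e, L., Massart, P.\ (1995), `Estimation of integral functionals of a density', {\it Ann.\ Statist.}, 23, 11--29.

Davis, B.\ (1970), `On the integrability of the martingale square function', {\it Israel J.\ Math.}, 8, 187--190.

Dehling, H., Philipp, W.\ (1982), `Almost sure invariance principles for weakly dependent vector-valued random variables', {\it Ann.\ Probab.}, 10, 689--701.

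Dehling, H., Wendler, M.\ (2010), `Central limit theorem and the bootstrap for $U$-statistics of strongly mixing data', {\it J.\ Multivariate Anal.}, 101, 126--137.

DeVore, R.A., Popov, V.A.\ (1988), `Interpolation of Besov spaces', {\it Trans.\ Amer.\ Math.\ Soc.}, 305, 397--414.

Doukhan, P., Massart, P., Rio, E.\ (1994), `The functional central limit theorem for strongly mixing processes', {\it Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.}, 30, 63--82.

Gin\'e, E., Nickl, R.\ (2008), `A simple adaptive estimator of the integrated square of a density', {\it Bernoulli}, 14, 47--61.

Gou\"ezel, S., Rousseau, J., Stadlbauer, M.\ (2022), `Minimal distance between random orbits', arXiv:2209.13240.

K\"allberg, D., Leonenko, N., Seleznjev, O.\ (2013), `Statistical estimation of quadratic R\'enyi entropy for a stationary $m$-dependent sequence', arXiv:1303.1743.

K\"allberg, D., Seleznjev, O.\ (2013), `Estimation of quadratic density functionals under $m$-dependence', arXiv:1309.5003.

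Laurent, B.\ (1996), `Efficient estimation of integral functionals of a density', {\it Ann.\ Statist.}, 24, 659--681.

Le, C.M., Levina, E., Vershynin, R.\ (2017), `Concentration and regularization of random graphs', {\it Random Structures Algorithms}, 51, 538--561.

Pisier, G.\ (2012), `Grothendieck's theorem, past and present', {\it Bull.\ Amer.\ Math.\ Soc.}, 49, 237--323.

Sang, H., Sang, Y., Xu, F.\ (2018), `Kernel entropy estimation for linear processes', {\it J.\ Time Series Anal.}, 39, 563--591.

Schnurr, A., Silbernagel, A., Ruiz Mar\'in, M.\ (2024), `Limit theorems for the symbolic correlation integral and the R\'enyi-2 entropy under short-range dependence', arXiv:2410.18726.

Witsenhausen, H.S.\ (1975), `On sequences of pairs of dependent random variables', {\it SIAM J.\ Appl.\ Math.}, 28, 100--113.
\par}
\end{document}
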